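# The merit values of the accelerated proximal gradient algorithm for multiobjective optimization have summable square roots

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how fast the multiobjective accelerated proximal gradient algorithm with extrapolation $\frac{k-1}{k+\alpha-1}$, $\alpha>3$, converges on a convex composite problem in $\mathbb R^n$. Whenever the iterates have a cluster point, the known rate $u_0(x^k)=o(1/k^2)$ of the merit function improves to $\sum_k\sup_{j\ge k}\sqrt{u_0(x^j)}<\infty$. This describes the attainable rates exactly. The same rate holds for each objective that is essential at the limit, and it survives gradient errors. We also bound $\sum_k k\,u_0(x^k)$ uniformly over problems. With three objectives this bound is optimal, and the sum of the square roots, although finite, has no uniform bound.

## 1 Introduction

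Consider the multiobjective problem
$$\min_{x\in\mathbb R^n}F(x),\qquad F=(F_1,\dots,F_m)^T,\qquad F_i=f_i+g_i. \tag{1}$$
Each $f_i:\mathbb R^n\to\mathbb R$ is convex with an $L$-Lipschitz gradient, and each $g_i:\mathbb R^n\to(-\infty,+\infty]$ is closed, proper and convex.

The objectives usually conflict, so one looks for weakly Pareto optimal points and measures progress by the merit function $u_0$ of [17]. Descent methods, such as steepest descent [8] and the proximal gradient method [14], find such points without fixing weights in advance.

For $m=1$, FISTA [3] has the rate $O(1/k^2)$. With extrapolation $\frac{k-1}{k+\alpha-1}$ and $\alpha>3$, Chambolle and Dossal [4] proved that the iterates converge and that $\sum_k k(F(x^k)-\min F)<\infty$. Attouch and Peypouquet [2] obtained $o(1/k^2)$. Yang et al. [18] showed that no prescribed divergent factor can be gained at every iteration. For gradient flow, Siegel and Wojtowytsch [12] used the finite length of trajectories to show that the values decay faster in $\mathbb R^n$ than in Hilbert space. Finite length is more delicate in the presence of inertia: Ryu [11] showed that it fails for the continuous model with $\alpha=3$.

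For $m\ge2$, Tanabe et al. [15, 16] proved $u_0(x^k)=O(1/k^2)$ under a boundedness assumption on the Pareto set. Related inertial schemes are studied in [13, 19]. Zhang and Yang [20, Theorem 1] stated that, for $\alpha>3$,
$$u_0(x^k)=o(1/k^2),\qquad \|x^{k}-x^{k-1}\|=o(1/k),\qquad \sum_k k\|x^{k}-x^{k-1}\|^2<\infty .$$
Their argument treats $\min_i[F_i(x^k)-F_i(z)]$ as nonnegative and uses one comparison point $z$ at a time. Both steps need care when $m\ge2$, and Example 1 below shows that some hypothesis must be added. Huang [9, Theorem 5.1] proved the three estimates under the assumption of Tanabe et al., for a wider family of momentum rules. That theorem is the closest earlier result.

We prove the following stronger statements for the algorithm of [20].

- If the iterates have a cluster point, then $\sqrt{u_0(x^k)}$ and $\|x^k-x^{k-1}\|$ are bounded by a nonincreasing *summable* sequence. This implies the three estimates above. It also excludes behaviour that they allow, such as $u_0(x^k)\asymp(k\log k)^{-2}$.
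- Every nonincreasing summable sequence is a lower bound for $\sqrt{u_0(x^k)}$ on some problem with bounded level sets. So the rate is exact.
- The merit function controls only the smallest of $m$ gaps. We obtain the same rate for $|F_i(x^k)-F_i(x^*)|$ for every objective that is essential at the limit $x^*$.
- Under the assumption of Tanabe et al., $\sum_k k\,u_0(x^k)$ has a bound independent of $m$. With three objectives, this is the best possible uniform estimate.

Sect. 2 gives the notation and a geometric lemma. Sect. 3 recalls the algorithm, and Sect. 4 proves the main theorem. Sect. 5 treats inexact gradients. Sect. 6 contains the worst-case examples, and Sect. 7 concludes.

## 2 Preliminary Results

Inequalities between vectors are componentwise, $\triangle^m$ is the unit simplex, and $\operatorname{dom}F=\bigcap_i\operatorname{dom}g_i$ is assumed nonempty. A point $x^*\in\operatorname{dom}F$ is *weakly Pareto optimal* if no $z$ satisfies $F(z)<F(x^*)$. The merit function of [17] is
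$$u_0(x)=\sup_{z\in\operatorname{dom}F}\ \min_{i}\,[F_i(x)-F_i(z)],\qquad x\in\operatorname{dom}F. \tag{2}$$
It is nonnegative and vanishes exactly at the weakly Pareto optimal points.

We call $F_i$ *essential* at a weakly Pareto optimal point $x^*$ if some $z\in\operatorname{dom}F$ satisfies $F_j(z)<F_j(x^*)$ for all $j\ne i$. For example, when $m=2$, both objectives are essential unless $x^*$ minimizes one of them on $\operatorname{dom}F$.

The following condition on the starting point $x^0$ is needed only for the uniform bound.

**Assumption (A).** There is $R\ge0$ such that, whenever $F(x)\le F(x^0)$, some $z$ satisfies $F(z)\le F(x)$ and $\|z-x^0\|^2\le R$.

Since level sets are closed, Assumption 2.1 of [16] and of [9] implies (A) with the same $R$.

Recall that a nonnegative nonincreasing sequence $\{a_k\}$ is summable if and only if $\sum_p2^pa_{2^p}<\infty$, and that then $a_k=o(1/k)$.

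**Lemma 1** [7]. *Let $\varphi_1,\dots,\varphi_m$ be real convex functions on a nonempty convex set $X$, with $\max_i\varphi_i\ge0$ on $X$. Then there is $\lambda\in\triangle^m$ with $\sum_i\lambda_i\varphi_i\ge0$ on $X$.*

The next lemma builds on the proofs that self-contracted curves have finite length [10, 5]. The angle estimate and the finite net of directions follow [6]. Our points are self-contracted only up to errors comparable to their steps. The term $\Gamma_{p,q}$ in the potential below compensates for this.

**Lemma 2.** *Let $z_0,\dots,z_P\in\mathbb R^n$ have diameter $D$, and let $r_p,\tau_p\ge0$ and $B\ge1$. Put $T_{p,q}=\sum_{p<t\le q}\tau_t$ and $\Gamma_{p,q}=(\sum_{t=p}^qr_t^2)^{1/2}$. Suppose that, for all $p\le q\le s$,*
$$\|z_q-z_s\|\le\|z_p-z_s\|+B(r_p+T_{p,q}), \tag{3}$$
$$\Gamma_{p,q}\le B(\|z_p-z_q\|+r_p+T_{p,q}). \tag{4}$$
*Then $\sum_{p=0}^Pr_p\le C(D+r_0+T_{0,P})$, where $C$ depends only on $n$ and $B$.*

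*Proof.* Put $N=2(n+1)$, $\theta=1/(3\sqrt N)$, $\vartheta=\theta/B$ and $M=2NB$. Let $\Xi$ be a finite $\theta$-net of the unit sphere. We first show that for each $p$ there is $\xi_p\in\Xi$ with
$$\langle\xi_p,z_q-z_p\rangle+2\vartheta\Gamma_{p,q}\le M(r_p+T_{p,q})\qquad\text{for all }q\ge p. \tag{5}$$

Let $\rho_q=B(r_p+T_{p,q})$, and call $q\ge p$ *far* if $\|z_q-z_p\|>N\rho_q$. For far indices $q\le s$, put $a=z_q-z_p$ and $b=z_s-z_p$. Squaring (3) gives
$$2\langle a,b\rangle\ge\|a\|^2-\rho_q^2-2\rho_q\|b\|\ge-2\|a\|\|b\|/N .$$
So the unit vectors $(z_q-z_p)/\|z_q-z_p\|$, with $q$ far, have pairwise inner products at least $-1/N$.

By Carathéodory's theorem, every point of their convex hull has squared norm at least $\frac1{n+1}-\frac1N=9\theta^2$. Let $\bar e$ be the point of least norm in this hull. Then $\bar e/\|\bar e\|$ has inner product at least $3\theta$ with each of the unit vectors. Choose $\xi_p\in\Xi$ within $\theta$ of $-\bar e/\|\bar e\|$, or arbitrarily if no index is far.

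The quantity $\langle\xi_p,z_q-z_p\rangle+2\theta\|z_q-z_p\|$ is now nonpositive for far $q$, and at most $(1+2\theta)N\rho_q$ for the other $q$. By (4), $\Gamma_{p,q}/B\le\|z_q-z_p\|+\rho_q$. Since $(1+2\theta)N+2\theta\le2N$, inequality (5) follows.

For $\xi\in\Xi$ define
$$\Psi_p(\xi)=\max_{p\le q\le P}\{\langle\xi,z_q\rangle-MT_{0,q}+\vartheta\Gamma_{p,q}\},$$
which is nonincreasing in $p$. Let $p<P$, and let $q$ attain the maximum in $\Psi_{p+1}(\xi_p)$. If $\vartheta\Gamma_{p,q}\ge2Mr_p$, then (5) gives
$$\Psi_{p+1}(\xi_p)\le\langle\xi_p,z_p\rangle-MT_{0,p}+Mr_p-\vartheta\Gamma_{p,q}\le\Psi_p(\xi_p)-Mr_p .$$
Otherwise $r_p>0$, and
$$\Psi_p(\xi_p)-\Psi_{p+1}(\xi_p)\ge\vartheta(\Gamma_{p,q}-\Gamma_{p+1,q})\ge\frac{\vartheta r_p^2}{2\Gamma_{p,q}}\ge\frac{\vartheta^2}{4M}r_p .$$
Summing over $p$, we obtain
$$\frac{\vartheta^2}{4M}\sum_{p<P}r_p\le\sum_{\xi\in\Xi}[\Psi_0(\xi)-\Psi_P(\xi)]\le|\Xi|\,(D+MT_{0,P}+\vartheta\Gamma_{0,P}).$$
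Finally, $r_P\le\Gamma_{0,P}\le B(D+r_0+T_{0,P})$. ∎

## 3 The fast proximal gradient algorithm for multiobjective optimization

Fix $\ell\ge L$ with $\ell>0$. For $x\in\operatorname{dom}F$ and $y\in\mathbb R^n$, let $p_\ell(x,y)$ be the unique minimizer of the model of [15],
$$\phi_\ell(z;x,y)=\max_i\{\langle\nabla f_i(y),z-y\rangle+g_i(z)+f_i(y)-F_i(x)\}+\frac\ell2\|z-y\|^2. \tag{6}$$
We study the algorithm of [20], run without a stopping test.

> **Algorithm 1.** Choose $\alpha>3$ and $x^0=y^1\in\operatorname{dom}F$. For $k=1,2,\dots$, set
> $$x^k=p_\ell(x^{k-1},y^k),\qquad y^{k+1}=x^k+\beta_k(x^k-x^{k-1}),\qquad\beta_k=\frac{k-1}{k+\alpha-1}.$$

In the *inexact version*, step $k$ uses $\nabla f_i(y^k)+\epsilon_i^k$ in place of $\nabla f_i(y^k)$. We write $e_k=\max_i\|\epsilon_i^k\|$. All lemmas are proved for this version, and Algorithm 1 is the case $e_k=0$.

Dividing $F$ and the errors by $\ell$ reduces everything to $\ell=1$ without changing the iterates. **We therefore take $\ell=1$ in all lemmas and proofs.** Put $\beta_0=0$, $v^0=0$, and
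$$v^k=x^k-x^{k-1},\qquad\eta_k=2e_k(\|v^k\|+\|v^{k-1}\|),\qquad\sigma_k(z)=\min_i[F_i(x^k)-F_i(z)].$$
For $e_k=0$, the next lemma goes back to [15].

**Lemma 3.** *For $k\ge1$, all $i$, and $z\in\operatorname{dom}F$,*
$$F_i(x^k)+\tfrac12\|v^k\|^2\le F_i(x^{k-1})+\tfrac12\beta_{k-1}^2\|v^{k-1}\|^2+\eta_k, \tag{7}$$
$$\sigma_k(z)\le\tfrac12\|y^k-z\|^2-\tfrac12\|x^k-z\|^2+e_k\|x^k-z\|+\eta_k. \tag{8}$$

*Proof.* Write $\phi=\phi_1(\cdot\,;x^{k-1},y^k)$. The point $x^k$ minimizes a $1$-strongly convex function that differs from $\phi(z)$ by at most $e_k\|z-y^k\|$. Hence
$$\phi(x^k)+\tfrac12\|x^k-z\|^2\le\phi(z)+e_k(\|z-y^k\|+\|x^k-y^k\|).$$
Convexity gives $\phi(z)\le-\sigma_{k-1}(z)+\frac12\|y^k-z\|^2$. The descent lemma gives
$$\phi(x^k)\ge\max_i[F_i(x^k)-F_i(x^{k-1})]\ge\sigma_k(z)-\sigma_{k-1}(z).$$
Since $\|x^k-y^k\|\le\|v^k\|+\|v^{k-1}\|$, we get (8). Taking $z=x^{k-1}$ and using the first lower bound on $\phi(x^k)$ gives (7). ∎

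## 4 The convergence rate analysis

From now on, $C$ denotes positive constants that depend only on $n$ and $\alpha$.

Fix a horizon $K=2^P$ with $2\le P\le\infty$. If $P=\infty$, assume that $\sum_k\eta_k<\infty$. Iteration indices are at most $K$, and $z$ ranges over $\operatorname{dom}F$. Define the auxiliary sequences
$$d_k=\tfrac12\|v^k\|^2,\qquad\omega_k=\sum_{k<j\le K}\eta_j,\qquad W_i^k=F_i(x^k)+d_k+\omega_k,$$
$$w_k(z)=\min_i[W_i^k-F_i(z)],\qquad h_k(z)=\tfrac12\|x^k-z\|^2,$$
$$b_k(z)=\langle v^k,x^k-z\rangle,\qquad \zeta_k(z)=e_k\|x^k-z\|+\omega_{k-1}.$$
We omit $z$ when it is clear. Note that $h_k-h_{k-1}=b_k-d_k$ and $\frac12\|y^{k+1}-z\|^2=h_k+\beta_kb_k+\beta_k^2d_k$. So Lemma 3 gives, for $0\le k<K$,
$$W_i^{k+1}\le W_i^k-(1-\beta_k^2)d_k,\qquad w_{k+1}\le w_k-(1-\beta_k^2)d_k, \tag{9}$$
$$w_{k+1}+b_{k+1}\le\beta_kb_k+2d_{k+1}+\beta_k^2d_k+\zeta_{k+1}. \tag{10}$$

We group the iterations into blocks $I_p=\{k:2^{p-1}<k\le2^p\}$, $p\ge0$, and put
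$$z_p=x^{2^p},\qquad\tau_p=2^p\Big(\sum_{k\in I_p}e_k+\sqrt{\omega_{\lfloor2^{p-1}\rfloor}}\Big),\qquad r_p=\Big(2^p\sum_{k\in I_p}\|v^k\|^2\Big)^{1/2}+\tau_p .$$
For Algorithm 1, the quantities $\omega_k$, $\zeta_k$ and $\tau_p$ vanish, and nothing depends on $K$. The Cauchy–Schwarz inequality gives
$$\sum_{k\in I_p}\|v^k\|\le r_p. \tag{11}$$

The first lemma localizes the window estimate of [9, Lemma 4.5]. It keeps the distance to $z$ in place of a global radius.

**Lemma 4.** *For $p\ge2$ and $N=2^p$,*
$$N\|v^N\|\le Cr_p,\qquad N^2w_N(z)\le Cr_p(\|z_p-z\|+r_p). \tag{12}$$

*Proof.* Let $M=N/2$. Multiply (10) by $k-M$ and sum over $M\le k<N$. Since $w_{k+1}\ge w_N$,
$$\frac{M(M-1)}2w_N+(M-1)b_N\le\sum_{k=M+1}^{N-1}\Big(1-\frac{\alpha(k-M)}{k+\alpha-1}\Big)b_k+3M\sum_{k\in I_p}d_k+M\sum_{k\in I_p}\zeta_k .$$
By (11), $\|x^k-z\|\le\Delta:=\|z_p-z\|+r_p$ for $k\in I_p$. The three terms on the right are therefore at most $\alpha r_p\Delta$, $r_p^2$ and $\tau_p\Delta+\tau_p^2$, respectively. Their sum is at most $(\alpha+3)r_p\Delta$. Also, $M(M-1)/2\ge N^2/16$.

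For $z=z_p$ we have $b_N=0$ and $w_N\ge d_N$, which proves the first bound. For general $z$, the first bound gives $N|b_N|\le Cr_p\Delta$, and the second bound follows. ∎

Next define $A_k=\frac12k(k+2\alpha-3)$ and
$$H_k=(k-1)b_k+(\alpha-1)h_k,\qquad\mathscr E_k=A_kw_k+H_k-(2k+\alpha-3)d_k .$$
Without errors, $\mathscr E_k$ is a multiple of the energy in [16, Lemma 9] and [9, Definition 4.1].

**Lemma 5.** *If $0\le k\le J\le N$ and $F(z)\le F(x^N)$, then*
$$H_J+(\alpha-3)\sum_{j=k}^J(j-1)d_j\le\mathscr E_k+(\alpha-1)\sum_{j=k+1}^Jj\zeta_j. \tag{13}$$

*Proof.* Multiply (10), at index $j$, by $j+\alpha-1=A_{j+1}-A_j$. Add $A_j$ times the second inequality in (9), and use
$$(j+\alpha-1)b_{j+1}=jb_{j+1}+(\alpha-1)(h_{j+1}-h_j+d_{j+1}).$$
Since $j+\alpha-1\le(\alpha-1)(j+1)$, the result is
$$\mathscr E_{j+1}\le\mathscr E_j-c_jd_j+(\alpha-1)(j+1)\zeta_{j+1}, \tag{14}$$
where
$$c_j=A_j(1-\beta_j^2)-(2j+\alpha-3)-(j+\alpha-1)\beta_j^2=\tfrac12(j-1)(j+2\alpha-6)-A_{j+1}\beta_j^2 .$$
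This includes $j=0$, because $b_0=d_0=0$.

For $j\ge1$, the inequality $j(j+2\alpha-2)\le(j+\alpha-1)^2$ gives $A_{j+1}\beta_j^2\le\frac12j(j-1)$. Thus $c_j\ge(\alpha-3)(j-1)$.

Since $w_N\ge d_N\ge0$, (9) gives $w_J\ge(1-\beta_J^2)d_J$. Hence $\mathscr E_J\ge H_J+c_Jd_J$. Summing (14) over $k\le j<J$ proves (13). ∎

**Lemma 6.** *Let $P<\infty$ and $T=\sum_{p=0}^P\tau_p$. If $J\le N$ and $F(z)\le F(x^N)$, then*
$$\|x^J-z\|\le\|x^0-z\|+3T. \tag{15}$$
*Moreover,*
$$\sum_{p=0}^Pr_p\le C(\|x^0-x^K\|+T). \tag{16}$$

*Proof.* Take $k,J,N,z$ as in Lemma 5. Let $Y\ge\|x^k-z\|$ satisfy $\mathscr E_k\le\frac{\alpha-1}2Y^2$. Put $X=\max_{k\le j\le J}\|x^j-z\|$, and let $S$ be the sum of $\tau_t$ over the blocks that meet $\{k+1,\dots,J\}$.

Each such block contributes at most $\tau_tX+\tau_t^2$ to $\sum_{j=k+1}^Jj\zeta_j$. So the right side of (13) is at most
$$\tfrac{\alpha-1}2(Y^2+2SX+2S^2). \tag{17}$$
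Suppose that $X$ is attained at some $j>k$. Then $b_j=h_j-h_{j-1}+d_j\ge0$, so $H_j\ge\frac{\alpha-1}2X^2$. Applying (13) with $j$ in place of $J$ gives $X^2\le Y^2+2SX+2S^2$. This also holds if $X$ is attained at $k$. Consequently,
$$X\le Y+3S. \tag{18}$$
The choice $k=0$, $Y=\|x^0-z\|$ proves (15).

Now let $2\le p\le q\le s$, and take $k=2^p$, $J=2^q$, $N=2^s$ and $z=z_s$. Then $S=T_{p,q}$, and (12) allows $Y=\|z_p-z_s\|+Cr_p$. So (18) gives (3).

When $s=q$, we have $H_J=0$. Also, $\sum_{j\in I_t}(j-1)d_j\ge\frac14(r_t-\tau_t)^2$ for $t\ge1$. Thus (13), (17) and (18) give
$$\sum_{p<t\le q}(r_t-\tau_t)^2\le C(\|z_p-z_q\|+r_p+T_{p,q})^2,$$
which implies (4).

Lemma 2 therefore applies to $z_2,\dots,z_P$. By (15) with $z=x^K$, the points $x^0,\dots,x^K$ have diameter $D\le2\|x^0-x^K\|+6T$. Since $r_p\le4D+\tau_p$ for $p\le2$, we obtain (16). ∎

It remains to pass from the steps to the merit function. The points $z$ that matter in (2) may be far from $x^k$, and for them (12) is only linear in $r_p$. We need a quadratic estimate. We obtain it by comparing blocks that have similar scalarization weights.

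**Lemma 7.** *Let $P=\infty$ and $\sum_pr_p<\infty$. Then $x^k$ converges to a weakly Pareto optimal point $x^*$. There is a nonincreasing sequence $\{\Theta_k\}$ such that*
$$\sum_k\sqrt{\Theta_k}<\infty,\qquad u_0(x^k)+d_k+\omega_k\le\Theta_k .$$
*If $F_i$ is essential at $x^*$, then $|F_i(x^k)-F_i(x^*)|=O(\Theta_k)$.*

*Proof.* By (11), $x^k$ converges to some $x^*$. The vectors $W^k\ge F(x^k)$ decrease to a limit $W^\infty$. Lower semicontinuity gives $F(x^*)\le W^\infty$. In particular, $W^\infty$ is finite and $x^*\in\operatorname{dom}F$.

*Step 1: weights.* The right side of (12) is convex in $z$. By Lemma 1, for each $p\ge2$ there is $\lambda^p\in\triangle^m$ with
$$\langle\lambda^p,W^{2^p}-F(z)\rangle\le C4^{-p}r_p(\|z_p-z\|+r_p)\qquad\text{for all }z\in\operatorname{dom}F. \tag{19}$$
Every cluster point $\mu$ of $\{\lambda^p\}$ therefore satisfies
$$\langle\mu,F(x^*)\rangle\le\langle\mu,W^\infty\rangle\le\langle\mu,F(z)\rangle\qquad\text{for all }z\in\operatorname{dom}F. \tag{20}$$
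Hence $x^*$ is weakly Pareto optimal.

*Step 2: finitely many classes.* The set
$$O_\mu=\{\lambda\in\triangle^m:\lambda_i>\mu_i/2\text{ whenever }\mu_i>0\}$$
is relatively open and contains $\mu$. The cluster points form a compact set. So there is a finite set $\mathcal M$ of cluster points such that the sets $O_\mu$, $\mu\in\mathcal M$, cover all of them. These sets contain $\lambda^p$ for all large $p$. We can thus partition the large $p$ into classes $\mathcal P_\mu$, $\mu\in\mathcal M$, with $\mu\le2\lambda^p$ for $p\in\mathcal P_\mu$.

Define
$$\Theta_k=\min_{\mu\in\mathcal M}\langle\mu,W^k-W^\infty\rangle .$$
This sequence is nonincreasing. By (20), $w_k(z)\le\Theta_k$ for every $z$, so $u_0(x^k)+d_k+\omega_k\le\Theta_k$.

*Step 3: summation within a class.* Fix $\mu\in\mathcal M$, and put $V_p=\langle\mu,W^{2^p}-W^\infty\rangle$. For $p\in\mathcal P_\mu$, let $p'$ be the next element of $\mathcal P_\mu$. If there is none, set $p'=\infty$, $z_\infty=x^*$ and $V_\infty=0$. Put $D_p=\sum_{t=p}^{p'}r_t$, so that $\sum_{p\in\mathcal P_\mu}D_p\le2\sum_tr_t$.

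We have $0\le W^{2^p}-W^{2^{p'}}\le W^{2^p}-F(z_{p'})$. So (19) and (11) give
$$V_p-V_{p'}\le2\langle\lambda^p,W^{2^p}-F(z_{p'})\rangle\le C4^{-p}D_p^2 .$$
Telescoping along the class and taking square roots yields
$$\sum_{p\in\mathcal P_\mu}2^p\sqrt{V_p}\le C\sum_{p\in\mathcal P_\mu}\ \sum_{q\in\mathcal P_\mu,\,q\ge p}2^{p-q}D_q\le C\sum_tr_t. \tag{21}$$
There are finitely many classes, and $\Theta_{2^p}\le V_p$. Hence $\sum_p2^p\sqrt{\Theta_{2^p}}<\infty$, and so $\sum_k\sqrt{\Theta_k}<\infty$.

*Step 4: essential objectives.* If $F_i$ is essential, (20) forces $\mu_i>0$ for all $\mu\in\mathcal M$. Taking $z=x^*$ in (20) then gives $W_i^\infty=F_i(x^*)$. With $c=\min_{\mu\in\mathcal M}\mu_i$,
$$0\le W_i^k-F_i(x^*)\le\Theta_k/c,\qquad0\le W_i^k-F_i(x^k)\le\Theta_k .$$
Subtracting proves the last claim. ∎

**Theorem 1.** *Let $\{x^k\}$ be generated by Algorithm 1 with $\alpha>3$ and $\ell\ge L$, and suppose that it has a cluster point. Then it converges to a weakly Pareto optimal point $x^*$, and the following hold.*

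(i) $\displaystyle\sum_{k\ge1}\|x^k-x^{k-1}\|\le C\|x^0-x^*\|$.

(ii) *There is a nonincreasing sequence $\{a_k\}$ with*
$$\sum_{k\ge1}a_k<\infty,\qquad u_0(x^k)\le\ell a_k^2,\qquad\|x^k-x^{k-1}\|\le a_k .$$

(iii) *If $F_i$ is essential at $x^*$, then $|F_i(x^k)-F_i(x^*)|=O(a_k^2)$.*

(iv) *Under Assumption* (A) *a cluster point always exists, and*
$$\sum_{k\ge1}k\,\sup_{j\ge k}u_0(x^j)\le C\ell R .$$

*Proof.* (i) By (15), $\|x^J-x^N\|\le\|x^0-x^N\|$ for $J\le N$. Letting $N\to\infty$ along a convergent subsequence shows that $\{x^k\}$ is bounded. By (16), $\sum_pr_p<\infty$, so Lemma 7 provides the limit $x^*$. Letting $P\to\infty$ in (16) gives
$$\sum_pr_p\le C\|x^0-x^*\|. \tag{22}$$
Now (i) follows from (11).

(ii), (iii) Apply Lemma 7 and take $a_k=\sqrt{2\Theta_k}$.

(iv) By (9), $F(x^k)\le F(x^0)$. Applying (15) to the point supplied by (A) for $x^k$ gives $\|x^k-x^0\|\le2\sqrt R$. So a cluster point exists, and (22) gives $\sum_pr_p\le C\sqrt R$.

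The sequence $U_k=\sup_zw_k(z)=u_0(x^k)+d_k$ is nonincreasing. Only points with $F(z)\le F(x^k)$ matter in this supremum. By (A), it can therefore be restricted to $\|z-x^0\|^2\le R$. Then (8) gives $U_1\le3R$, and (12) gives $4^pU_{2^p}\le C\sqrt R\,r_p$ for $p\ge2$. Therefore
$$\sum_kkU_k\le6U_1+2\sum_{p\ge2}4^pU_{2^p}\le CR. \qquad∎$$

**Remark 1.** Since $a_k=o(1/k)$, part (ii) gives $u_0(x^k)=o(1/k^2)$ and $\|x^k-x^{k-1}\|=o(1/k)$. It also gives the convergence of $\sum_k k\,u_0(x^k)$ and $\sum_kk\|x^k-x^{k-1}\|^2$.

Moreover, Kronecker's lemma gives $\sum_{k\le N}a_k\log k=o(\log N)$. Hence, for every $\delta>0$,
$$u_0(x^k)\le\frac{\delta}{k^2\log^2k}$$
outside a set of indices of logarithmic density zero.

**Remark 2.** For $m=1$, one class contains all $p\ge2$. Then (21) and (22) give the uniform bound
$$\sum_{k\ge4}\sqrt{u_0(x^k)}\le C\sqrt\ell\,\|x^0-x^*\|.$$
Theorem 4 shows that no such bound holds for $m=3$.

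## 5 Stability

We now return to the inexact version. The error condition is that of [1] and [20, Theorem 3], except that each objective may have its own error.

**Theorem 2.** *Let $\{x^k\}$ be generated by the inexact version with $\alpha>3$, $\ell\ge L$ and $\sum_kke_k<\infty$. If $\{x^k\}$ is bounded, then it converges to a weakly Pareto optimal point, and parts* (ii) *and* (iii) *of Theorem 1 hold. The sequence is bounded whenever $\{x:F(x)\le F(x^0)\}$ is bounded.*

*Proof.* Put $\rho_{-1}=0$ and
$$\rho_p=2^p\max_{k\in I_p}\|v^k\|,\qquad S_P=\sum_{p=0}^P\rho_p,\qquad\hat e_p=2^p\sum_{k\in I_p}e_k,\qquad E=\sum_p\hat e_p<\infty .$$

First take $P<\infty$. For $3\le p\le P$ and $k\in I_p$, (9), (11) and (12) give
$$d_k\le w_k(x^k)\le w_{2^{p-1}}(x^k)\le C4^{-p}r_{p-1}(r_p+r_{p-1}).$$
Thus $\rho_p\le C(r_{p-1}+r_p)$. For $p\le2$ we have $\rho_p\le2r_p$. By (16), $S_P\le C(D+T)$, where $D=\sup_k\|x^k-x^0\|$.

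On the other hand, $\sum_{k\in I_t}\eta_k\le4^{1-t}\hat e_t(\rho_t+\rho_{t-1})$. Hence
$$\tau_p\le\hat e_p+2\sum_{t=p}^P2^{p-t}\sqrt{\hat e_t(\rho_t+\rho_{t-1})},\qquad T\le E+4\sqrt{2ES_P}. \tag{23}$$
It follows that $S_P\le C(D+E+\sqrt{ES_P})$. So $S_P\le C(D+E)$ for every $P$.

In particular, $\sum_k\eta_k<\infty$, and we may take $P=\infty$. The computation (23) then gives $\sum_p\tau_p<\infty$. Since $r_p\le\rho_p+\tau_p$, Lemma 7 applies.

For the last claim, let $\Phi=\max_i[F_i-F_i(x^0)]$. This closed proper convex function has a nonempty bounded level set. So it is bounded below, and all its level sets are bounded. By (7),
$$\Phi(x^k)+\tfrac12\|v^k\|^2\le4\Big(\sum_je_j\Big)\max_{j\le k}\|v^j\| .$$
This bounds first $\|v^k\|$, then $\Phi(x^k)$, and hence $x^k$. ∎

## 6 Worst-case examples

Both constructions in this section use the following fact. If $\gamma_k\ge0$, $\delta_1=\gamma_1$ and $0\le\delta_{k+1}\le\beta_k\delta_k+\gamma_{k+1}$, then
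$$\sum_{k\le N}\delta_k\le\sum_{k\le N}k\gamma_k. \tag{24}$$
To see this, sum the inequalities
$$k\delta_{k+1}+(\alpha-1)\delta_{k+1}\le(k-1)\delta_k+(\alpha-1)(k+1)\gamma_{k+1}.$$

The first construction prescribes the gradients and interpolates between them. This method is taken from [18, Sect. 4.1], and it has a continuous-time precursor in [12, Lemma 2.7]. Here it yields a prescribed lower bound at every iteration.

**Theorem 3.** *Let $\alpha>3$, $0<L\le\ell$ and $m\ge1$. Let $\{a_k\}$ be positive, nonincreasing and summable. Then there are a problem* (1) *with $n=1$, $g_i=0$ and bounded level sets of $F$, and a starting point, for which Algorithm 1 satisfies*
$$u_0(x^k)\ge\ell a_k^2,\qquad|x^k-x^{k-1}|\ge a_k\qquad\text{for all }k\ge1 .$$

*Proof.* Put $\hat\gamma_k=3(\alpha+1)a_{\lceil k/3\rceil}/k$, and define
$$\gamma_1=\hat\gamma_1,\qquad\gamma_{k+1}=\max\{\hat\gamma_{k+1},(1-L)\gamma_k\}.$$
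Then $0\le\gamma_k-\gamma_{k+1}\le L\gamma_k$. Since $\gamma_k\le\sum_{j\le k}(1-L)^{k-j}\hat\gamma_j$, we also have $\sum_kk\gamma_k<\infty$.

Let $\delta_1=\gamma_1$ and $\delta_{k+1}=\beta_k\delta_k+\gamma_{k+1}$. Induction gives $\delta_k\ge\frac{k+\alpha-1}{\alpha+1}\gamma_k\ge a_k$. By (24), we may define
$$x^k=\sum_{j>k}\delta_j,\qquad y^k=x^k+\gamma_k .$$
Then $y^1=x^0$, $y^{k+1}=x^k-\beta_k\delta_k$, $y^k-y^{k+1}\ge\gamma_k$, and $y^k\downarrow0$.

Define $f'(y^k)=\gamma_k$, and interpolate linearly. Put $f'=\gamma_1$ on $[y^1,\infty)$, $f'(t)=Lt$ for $t\le0$, and $f(0)=0$. Then $f$ is convex and coercive, and $f'$ is $L$-Lipschitz. Take $F_1=f$ and $F_i(t)=\gamma_1t$ for $i\ge2$.

Consider (6) at step $k$. Since $0<x^k\le y^k\le x^{k-1}$, the first entry of the maximum at $z=x^k$ is at least $-\gamma_1\delta_k$. The other entries equal $-\gamma_1\delta_k$. Also, $x^k=y^k-f'(y^k)$ minimizes the first entry plus the quadratic term. So $x^k$ minimizes (6), and these points are the iterates.

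Finally, $f'\ge\gamma_{j+1}$ on $[x^j,x^{j-1}]$. Taking $z=0$ in (2) gives
$$u_0(x^k)\ge f(x^k)\ge\sum_{j=k+1}^{2k}\gamma_{j+1}\delta_j\ge\frac{k^2\gamma_{3k}^2}{\alpha+1}\ge a_k^2. \qquad∎$$

Theorems 1 and 3 together identify the attainable rates.

**Corollary 1.** *Let $\{\varepsilon_k\}$ be positive and nonincreasing. There is a problem on which Algorithm 1 has bounded iterates and $u_0(x^k)\ge\varepsilon_k$ for all $k\ge1$ if and only if $\sum_k\sqrt{\varepsilon_k}<\infty$.*

**Remark 3.** For $m\ge2$, the objective $F_2$ in this construction is not essential at $x^*=0$. It satisfies $F_2(x^k)-F_2(x^*)\ge\gamma_1\sum_{j>k}a_j$, and the right side can be of order $1/\log k$. So the restriction in Theorem 1(iii) cannot be dropped.

The second construction shows that Theorem 1(iv) is optimal up to its constant.

**Theorem 4.** *Let $\alpha>3$ and $\ell>0$. Let $\varepsilon_1\ge\dots\ge\varepsilon_N>0$ satisfy $\sum_{k\le N}k\varepsilon_k\le1/5$. There is a problem* (1) *with $m=3$, $n=2$ and $f_i=0$, whose domain is the disk of radius $2$ about $x^0$, for which Algorithm 1 satisfies*
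$$u_0(x^k)\ge\ell\varepsilon_k\qquad\text{for }1\le k\le N.$$

*Proof.* The iterates will descend a convex polygonal line. Two of the objectives take turns keeping them on it.

*The points.* Put $\varepsilon_0=\varepsilon_1$ and $\gamma_k=(1+1/k)\varepsilon_{k-1}$ for $1\le k\le N+1$. These numbers decrease strictly, and $\sum_kk\gamma_k\le1$. Let $\theta_0=\pi/2$, $\theta_k=\arcsin\gamma_k$, and
$$t_k=(\cos\theta_k,-\sin\theta_k),\qquad\nu_k=(-\sin\theta_k,-\cos\theta_k).$$
Then $\langle\nu_j,t_k\rangle=\sin(\theta_k-\theta_j)$. Starting from $x^0=0$ and $\delta_0=0$, define
$$\delta_k=\beta_{k-1}\delta_{k-1}\cos(\theta_{k-1}-\theta_k)+\gamma_k,\qquad x^k=x^{k-1}+\delta_kt_k .$$
By (24), $\sum_k\delta_k\le1$. Put $\mathbf e=(0,1)$ and $y^k=x^{k-1}+\beta_{k-1}\delta_{k-1}t_{k-1}$. Taking components along $t_k$ and $\nu_k$ gives
$$y^k-x^k=\mathbf e+\kappa_k\nu_k,\qquad\kappa_k=\beta_{k-1}\delta_{k-1}\sin(\theta_{k-1}-\theta_k)+\cos\theta_k\in[0,2]. \tag{25}$$

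*The objectives.* For $0\le j\le N+1$, let $\psi_j(z)=\langle\nu_j,z-x^j\rangle$. Then $\psi_j(x^k)\le0$ for all $k$, with equality for $k\in\{j-1,j\}$. Choose $\varrho\in(0,1]$ such that $\psi_j(x^{k-1})-\psi_j(x^k)\ge\varrho$ whenever $j<k\le N+1$. Define
$$M_j=2\varrho^{\,j-N-1},\qquad Q_j=c_j+M_j\psi_j,\qquad c_0=c_1=0,\qquad c_{j+2}=Q_j(x^{j+1}).$$
Then $M_j\ge2$ and $c_j-c_{j+2}\ge\varrho M_j\ge M_{j+2}$.

Let $G_0$ and $G_1$ be the maxima of the $Q_j$ over even and odd $j$, respectively. On the closed disk $\|z\|\le2$, set
$$F_1(z)=\langle\mathbf e,z\rangle,\qquad F_2=F_1+G_0,\qquad F_3=F_1+G_1,$$
and let all three be $+\infty$ outside it.

We claim that
$$G_{j\bmod2}(x^k)=c_j\qquad\text{for }k\in\{j-1,j\},\ k\ge0. \tag{26}$$
Indeed, $Q_j(x^k)=c_j$. For $i>j$ of the same parity, $Q_i(x^k)\le c_i\le c_j$. For $i<j$ of the same parity, $Q_i$ and $Q_{i+2}$ agree at $x^{i+1}$. In each later step, $Q_i$ drops by at least $\varrho M_i$, while $Q_{i+2}$ drops by at most $M_{i+2}\le\varrho M_i$. Hence $Q_i(x^k)\le Q_{i+2}(x^k)\le\dots\le Q_j(x^k)$, which proves (26).

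*The points are the iterates.* Let $1\le k\le N$. On the disk, the model (6) equals
$$\langle\mathbf e,z-x^{k-1}\rangle+\max\{0,\ G_0(z)-G_0(x^{k-1}),\ G_1(z)-G_1(x^{k-1})\}+\tfrac12\|z-y^k\|^2 .$$
By (26), the maximum vanishes at $x^k$. It is everywhere at least $\max\{0,M_k\psi_k\}\ge\kappa_k\psi_k$. Replacing it by $\kappa_k\psi_k$ gives a minorant that agrees with the model at $x^k$. By (25), $x^k$ minimizes this minorant. Thus $x^k=p_1(x^{k-1},y^k)$.

*The merit values.* Let $1\le k\le N$, and take $z=x^k+t_{k+1}$, which lies in the disk. For $j\le k+1$ we have $Q_j(z)\le Q_j(x^k)$. For $j\ge k+2$, (26) gives
$$Q_j(z)\le c_j+M_j\le c_{j-2}\le G_{j\bmod2}(x^k).$$
So $G_0(z)\le G_0(x^k)$ and $G_1(z)\le G_1(x^k)$. Therefore $u_0(x^k)\ge F_1(x^k)-F_1(z)=\gamma_{k+1}\ge\varepsilon_k$. ∎

**Remark 4.** Take $\varepsilon_k=1/(5k^2s_N)$, where $s_N=\sum_{k\le N}1/k$. Then (A) holds with $R=4$, while
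$$\sum_{k}\sqrt{u_0(x^k)}\ge\sqrt{\ell s_N/5},$$
which is unbounded in $N$. So for three objectives this sum is finite on each such problem, but has no bound in terms of $n,\alpha,\ell$ and $R$.

The last example shows that the existence of weakly Pareto optimal points cannot replace the cluster point hypothesis, even for the rate $o(1/k^2)$.

**Example 1.** Let $\varphi(s)=1/(2+2s)$ for $s\ge0$ and $\varphi(s)=(1-s)/2$ for $s<0$. Take $g_i=0$ and
$$F_1(s,t)=t^2/2,\qquad F_2(s,t)=\varphi(s)-t,\qquad x^0=(0,1),\qquad\ell\ge L=1 .$$
Every point $(s,0)$ is weakly Pareto optimal.

Write $x^k=(s_k,t_k)$. By (9), $F_i(x^k)+\frac\ell2\|v^k\|^2\le F_i(x^0)$. For $i=1$ this gives $\|v^k\|\le1$, so $s_k\le k$. For $i=2$ it gives $t_k\ge\frac12+\varphi(s_k)$. Taking $z=(s,\,t_k-\varphi(s_k)/2)$ in (2) and letting $s\to\infty$, we get
$$u_0(x^k)\ge\frac{\varphi(s_k)}4\ge\frac1{8(k+1)} .$$

## 7 Conclusions

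For $\alpha>3$, either $\|x^k\|\to\infty$ or $\sqrt{u_0(x^k)}$ has a nonincreasing summable majorant. This describes exactly the rates attainable on a fixed problem with bounded iterates. The rate extends to each essential objective and to inexact gradients. Uniformly over problems with three objectives, the optimal estimate is the weaker bound $\sum_kk\,u_0(x^k)\le C\ell R$.

We have not determined the optimal uniform estimate for two objectives, nor the best dependence of $C$ on $n$. The case $\alpha\le3$ is not treated here.
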